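# Weak Directional Closedness and the Minimality of the Clarke Subdifferential

Claude

*Autonomous unpublished manuscript*

Burke and Qi introduced weak directional closedness (WDC) as a substitute for the closed graph property and constructed a WDC subdifferential smaller than Clarke's. We ask whether such a subdifferential can have a calculus. We consider compact-valued, locally bounded subdifferentials of locally Lipschitz functions on $\mathbb R^n$, $n\ge2$, that return the gradient wherever the function is locally affine. If such a subdifferential is WDC, is invariant under smooth changes of coordinates, and obeys the sum rule and a weak rule for integrals, then its convex hull always contains the Clarke subdifferential. For functions whose Clarke subdifferential is a minimal cusco, WDC, the sum rule, and affine invariance suffice. For general functions neither the invariance nor the rule for integrals can be dropped. In particular, we construct a WDC subdifferential strictly between those of Michel–Penot and Clarke that obeys the sum rule and the chain rule for $C^1$ inner mappings.

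## 1. INTRODUCTION

A small subdifferential gives sharp optimality conditions, while a subdifferential with closed graph allows passage to the limit. These two aims conflict. The Clarke subdifferential $\partial^\circ$ [4] is closed, but the smaller convex-valued subdifferentials of Michel and Penot [8] and Treiman [12] are not. The reason is Ioffe's minimality theorem [5]; see [6, 13] for later axiomatic treatments. For locally Lipschitz functions on $\mathbb R^n$ it has the following consequence.

**THEOREM 1 (Ioffe).** *Suppose that $\partial$ extends the subdifferential of convex analysis, obeys the sum rule, and satisfies $0\in\partial f(x)$ at local minimizers. If every $\partial f$ has closed graph, then $\partial^\circ f(x)\subset\overline{\rm co}\,\partial f(x)$ for all $f$ and $x$.*

Burke and Qi [3] proposed a much weaker requirement, *weak directional closedness* (WDC). Along a sequence that approaches $x$ from the direction $h$, it controls only the component of the subgradients in that same direction. They used it to extend a theorem of Spingarn [11], and they built a WDC subdifferential $\partial^\oplus\subset\partial^\circ$ that can be strictly smaller than $\partial^\circ$. The directional limits involved were later studied by Lassonde [7].

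No sum rule for $\partial^\oplus$ is given in [3]. This raises a question that does not seem to have been considered: *can a WDC subdifferential smaller than Clarke's have a calculus?* The proof of Theorem 1 passes to the limit in whole subgradients, so it does not apply. Our main result is that the usual rules of calculus nevertheless recover the components that WDC ignores.

**THEOREM 2.** *Let $n\ge2$, and let $\partial$ be a compact-valued, locally bounded subdifferential that is normalized, obeys the sum rule and the averaging rule, and is smoothly invariant. If $\partial$ is WDC, then*
$$\partial^\circ f(x)\subset\overline{\rm co}\,\partial f(x)$$
*for every locally Lipschitz $f:\mathbb R^n\to\mathbb R$ and every $x$. Thus $\partial^\circ$ is the smallest convex-valued subdifferential with these properties.*

The terms are defined in Section 2. Apart from WDC, all of the hypotheses hold for the Michel–Penot subdifferential. In Section 3 we prove Theorem 2. We first show that fewer rules suffice on a class that includes all semismooth and all semialgebraic locally Lipschitz functions; it follows that $\partial^\oplus$ has no sum rule. In Section 4 we show by examples that the averaging rule, the invariance, and the condition $n\ge2$ are each needed in Theorem 2. We close by answering the question on local boundedness left open in [3].

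## 2. THE RULES

Let $\mathscr L$ be the space of locally Lipschitz functions on $\mathbb R^n$, and let $\mathscr M$ be the set of compact-valued, locally bounded multifunctions from $\mathbb R^n$ to $\mathbb R^n$. The closed unit ball is $B$, and $\psi^*(\cdot\mid S)$ is the support function of $S$. For $\partial:\mathscr L\to\mathscr M$ we put
$$f^\partial(x;h):=\psi^*(h\mid\partial f(x)).$$
For the Clarke subdifferential $\partial^\circ$ and the Michel–Penot subdifferential $\partial^\diamond$ these functions are
$$f^\circ(x;h)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+th)-f(y)}t,\qquad f^\diamond(x;h)=\sup_k\limsup_{t\downarrow0}\frac{f(x+tk+th)-f(x+tk)}t .$$
With $f^-$ the lower Dini derivative, $f^-\le f^\diamond\le f^\circ$.

We use the following facts from [4, Chapter 2]. If $N$ is a null set outside which $f$ is differentiable, then
$$\partial^\circ f(x)={\rm co}\,\{\lim\nabla f(y_j): y_j\to x,\ y_j\notin N\}.\tag1$$
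The set $\partial^\circ f(x)$ is a singleton exactly when $f$ is strictly differentiable at $x$. If $\Phi$ is $C^1$, then $(f\circ\Phi)^\circ(x;h)\le f^\circ(\Phi(x);\Phi'(x)h)$, with equality for diffeomorphisms. Also, for an open set $V$, each of the inequalities $f^\circ(\cdot\,;h)\le a$ on $V$ and $f^-(\cdot\,;h)\le a$ on $V$ is equivalent to
$$f(y+th)-f(y)\le at\quad\text{whenever } t>0 \text{ and } [y,y+th]\subset V.\tag2$$
By continuity it suffices to check (2) on a dense set of such segments.

For $0<\delta<|h|$ let $K(h,\delta):=\{tk:0<t<\delta,\ |k-h|<\delta\}$. We write $y_j\to_h x$ if, for each $\delta$, the sequence eventually lies in $x+K(h,\delta)$. Following [3], $T\in\mathscr M$ is *WDC* if
$$\limsup_{y\to_h x}\psi^*(h\mid T(y))\le\psi^*(h\mid T(x))\qquad\text{for all }x\text{ and all }h\ne0,$$
and $\partial$ is WDC if every $\partial f$ is. Put $f^\ominus(x;h):=\limsup_{y\to_hx}f^\circ(y;h)$. Clearly $\partial$ is WDC whenever
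$$f^\ominus\le f^\partial\le f^\circ\qquad\text{for all }f\in\mathscr L.\tag3$$

The rules that we impose on $\partial:\mathscr L\to\mathscr M$ are as follows.

*normalization:* $\partial f(x)=\{\nabla f(x)\}$ if $f$ is affine near $x$.

*sum rule:* $(f+g)^\partial\le f^\partial+g^\partial$.

*smooth (respectively, affine) invariance:* $(f\circ\Phi)^\partial(x;h)=f^\partial(\Phi(x);\Phi'(x)h)$ for every $C^\infty$ diffeomorphism (respectively, affine bijection) $\Phi$ of $\mathbb R^n$.

*averaging rule:* if $(y,t)\mapsto f_t(y)$ is locally Lipschitz on $\mathbb R^n\times B$ and $f=|B|^{-1}\int_Bf_t\,dt$, then $f^\partial(x;h)\le\sup_{t\in B}f_t^\partial(x;h)$.

A normalized $\partial$ that obeys the sum rule is called a *calculus*. Both $\partial^\circ$ and $\partial^\diamond$ are smoothly invariant calculi. By Fatou's lemma,
$$f^\circ(x;h)\le|B|^{-1}\!\int_Bf_t^\circ(x;h)\,dt,\qquad f^\diamond(x;h)\le|B|^{-1}\!\int_Bf_t^\diamond(x;h)\,dt,\tag4$$
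so both obey the averaging rule.

A calculus has nonempty values, because $0\le f^\partial+(-f)^\partial$. Applying the sum rule in both directions shows that it is local:
$$f^\partial(x;h)=g^\partial(x;h)+\langle z,h\rangle\quad\text{if } f-g \text{ is affine near } x \text{ with gradient } z.\tag5$$

A *cusco* is a member of $\mathscr M$ with closed graph and nonempty convex values. It is *minimal* if it contains no other cusco. A minimal $\partial^\circ f$ is single-valued on a dense set [1, 2]. If $f$ is strictly differentiable almost everywhere, then $\partial^\circ f$ is minimal by (1). This is the case for semismooth functions [9] and for semialgebraic functions in $\mathscr L$.

Finally, we need a way to glue functions together. For $\rho\ge0$ write $[G]_\rho:=\max\{-\rho,\min\{G,\rho\}\}$. Call $y_j\to x$ *lacunary* if $0<|y_{j+1}-x|\le|y_j-x|/4$ for all $j$. In that case, if $0<r_j\le|y_j-x|/2$, the balls $B_j:=y_j+r_jB$ are disjoint and do not contain $x$.

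**LEMMA 3.** *Let $y_j$ and $B_j$ be as above, and let $G_j$ be uniformly Lipschitz functions with $G_j(y_j)=0$. Then there is a Lipschitz function $g$ that equals $G_j$ near each $y_j$ and vanishes off $\bigcup B_j$. At almost every point of $B_j$, either $\nabla g=\nabla G_j$ or $|\nabla g|\le2r_j$.*

*Proof.* Take $g=\sum_j[G_j]_{\rho_j}$ with $\rho_j(y)=(r_j^2-|y-y_j|^2)_+$. The $j$th term is supported in $B_j$, and its gradient is almost everywhere one of $\nabla G_j$ and $\pm\nabla\rho_j$. Hence the partial sums are uniformly Lipschitz. Since $\rho_j(y_j)>0=G_j(y_j)$, the $j$th term equals $G_j$ near $y_j$. ∎

## 3. WEAK DIRECTIONAL CLOSEDNESS AND THE SUM RULE

An affinely invariant calculus is not assumed to lie inside $\partial^\circ$. We begin by showing that it satisfies a bound with some finite constant. The best constant is nearly attained by functions that depend almost entirely on one prescribed linear form.

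**LEMMA 4.** *Let $\partial$ be a calculus that is either affinely invariant or contained in $\partial^\circ$. Then there is $C\in[1,\infty)$ with the following properties.*

(a) *For all $f\in\mathscr L$ and $x,h\in\mathbb R^n$,*
$$f^\partial(x;h)\le C\max\{|\langle u,h\rangle|:u\in\partial^\circ f(x)\}.$$

(b) *If $x,h,q\in\mathbb R^n$, $\langle q,h\rangle>0$, and $\varepsilon>0$, then there is a Lipschitz function $G$ with*
$$G(x)=0,\qquad \nabla G\in[-q,q]+\varepsilon B\ \text{ a.e.},\qquad G^\partial(x;h)\ge C\langle q,h\rangle-\varepsilon .$$

*Proof.* If $\partial\subset\partial^\circ$, take $C=1$ and $G=\langle q,\cdot-x\rangle$. So assume that $\partial$ is affinely invariant. For $h\ne0$ let $\mathscr G_h$ be the set of globally Lipschitz $G$ with $|\langle\nabla G,h\rangle|\le1$ almost everywhere, and put
$$C:=\sup\{G^\partial(x;h):G\in\mathscr G_h\}.$$
Linear functions show that $C\ge1$. The affine group acts transitively on the pairs $(x,h)$ with $h\neq0$, so $C$ does not depend on the pair.

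Let $G\in\mathscr G_h$ have Lipschitz constant $L$, let $\langle q,h\rangle=1$, and let $0<\lambda<1$. The affine bijection
$$\Phi_\lambda(y):=x+\lambda(y-x)+(1-\lambda)\langle q,y-x\rangle h$$
fixes $x$, and its linear part fixes $h$. By invariance and (5), the function $G_\lambda:=G\circ\Phi_\lambda-G(x)$ satisfies $G_\lambda^\partial(x;h)=G^\partial(x;h)$. Moreover, almost everywhere,
$$\nabla G_\lambda=\lambda\,\nabla G\circ\Phi_\lambda+(1-\lambda)\langle\nabla G\circ\Phi_\lambda,h\rangle q\ \in\ [-q,q]+\lambda LB.\tag6$$

Suppose that $C=\infty$. Fix a unit vector $h$ and a lacunary sequence $y_j\to0$. Using (6) with $q=h$, we obtain 2-Lipschitz functions $G_j$ with $G_j(y_j)=0$ and $G_j^\partial(y_j;h)\ge j$. The function $g$ of Lemma 3 then has $g^\partial(y_j;h)\ge j$ by (5). This contradicts the local boundedness of $\partial g$. Hence $C<\infty$, and (b) follows from (6) applied to the direction $h/\langle q,h\rangle$.

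To prove (a), let $h\ne0$ and let $m$ exceed the maximum in (a). Choose $r>0$ so that $2r|h|\le m$ and $|\langle\nabla f,h\rangle|\le m$ almost everywhere on $x+rB$. With $\rho(y)=(r^2-|y-x|^2)_+$, the function $[f-f(x)]_\rho$ belongs to $\mathscr G_{h/m}$ and equals $f-f(x)$ near $x$. Thus $f^\partial(x;h/m)\le C$ by (5). ∎

The next theorem is the main step. We add to $f$ a perturbation whose contribution to the sum rule is exactly balanced by the lower bound that WDC provides.

**THEOREM 5.** *Let $n\ge2$, and let $\partial$ be a WDC calculus that is either affinely invariant or contained in $\partial^\circ$. Suppose that $f\in\mathscr L$ is strictly differentiable at points $y_j\to x$ and that $\nabla f(y_j)\to p$. Then $p\in\overline{\rm co}\,\partial f(x)$.*

*Proof.* By (5) we may subtract a linear function and assume that $p=0$. If $y_j=x$ for infinitely many $j$, then $\partial^\circ f(x)=\{0\}$, and Lemma 4(a) gives $\partial f(x)=\{0\}$. Otherwise we may assume that the sequence is lacunary and that $y_j\to_hx$ for some $h\ne0$. By strict differentiability, we can choose the balls $B_j$ so that
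$$|\nabla f-\nabla f(y_j)|\le1/j\quad\text{a.e. on }B_j.\tag7$$

Let $v\notin\mathbb Rh$ and put $w:=h-v$. Choose $M>0$ with $|\langle u,w\rangle|\le M$ for all $u\in\partial^\circ f(x)$. Since $v$ and $w$ are linearly independent, there is $q$ with
$$\langle q,v\rangle=\langle q,w\rangle=M,\qquad\text{and hence}\qquad\langle q,h\rangle=2M.$$
By Lemma 4(b) there are Lipschitz functions $G_j$ with
$$G_j(y_j)=0,\qquad\nabla G_j\in[-q,q]+j^{-1}B\ \text{ a.e.},\qquad G_j^\partial(y_j;h)\ge2CM-1/j.$$
Glue them into a function $g$ by Lemma 3, and put $F:=f+g$.

We first bound $g^\partial$ and $F^\partial$ from above. By (7) and $\nabla f(y_j)\to0$, there are $\varepsilon_j\to0$ such that $\nabla g$ and $\nabla F$ lie in $[-q,q]+\varepsilon_jB$ almost everywhere on $B_j$. Almost everywhere off these balls, $\nabla g=0$ and $\nabla F=\nabla f$. Thus (1) gives
$$\partial^\circ g(x)\subset[-q,q],\qquad\partial^\circ F(x)\subset{\rm co}\big([-q,q]\cup\partial^\circ f(x)\big).$$
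By Lemma 4(a),
$$g^\partial(x;v)\le CM,\qquad F^\partial(x;w)\le CM.\tag8$$

Next, $G_j=F-f$ near $y_j$. By (5), the sum rule, and Lemma 4(a),
$$2CM-1/j\le F^\partial(y_j;h)+(-f)^\partial(y_j;h)\le F^\partial(y_j;h)+C|\langle\nabla f(y_j),h\rangle|.$$
The last term tends to zero, so WDC yields $F^\partial(x;h)\ge2CM$. Combining this with the subadditivity of support functions, the sum rule, and (8), we obtain
$$2CM\le F^\partial(x;v)+F^\partial(x;w)\le f^\partial(x;v)+g^\partial(x;v)+F^\partial(x;w)\le f^\partial(x;v)+2CM.$$
Hence $f^\partial(x;v)\ge0$. Since $n\ge2$, the vectors $v\notin\mathbb Rh$ are dense, and therefore $0\in\overline{\rm co}\,\partial f(x)$. ∎

**COROLLARY 6.** *Let $n$ and $\partial$ be as in Theorem 5. If $\partial^\circ f$ is a minimal cusco, then $\partial^\circ f(x)\subset\overline{\rm co}\,\partial f(x)$ for all $x$.*

*Proof.* Let $T(x)$ be the convex hull of all the limits $p$ in Theorem 5. The points of strict differentiability are dense, so $T$ is a cusco contained in $\partial^\circ f$. By minimality, $T=\partial^\circ f$. ∎

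The subdifferential $\partial^\oplus$ of [3] is WDC, has nonempty values, and is contained in $\partial^\circ$. It differs from $\partial^\circ$ on Spingarn's function [3, Example 4], which is semialgebraic. By Corollary 6, $\partial^\oplus$ does not obey the sum rule when $n\ge2$.

A general Lipschitz function may have no points of strict differentiability. We create them by averaging over changes of coordinates that are tangent to the identity at $x$.

*Proof of Theorem 2.* By (1) it suffices to show that $p\in\overline{\rm co}\,\partial f(x)$ when $p=\lim\nabla f(y_j)$ and $y_j\to x$ is a lacunary sequence of Lebesgue points of $\nabla f$. Let $\beta\in C^\infty$ equal 1 near the origin and be supported in $\frac12B$. Put
$$\chi(y):=\sum_{j\ge1}\varepsilon_j\,\beta\big((y-y_j)/|y_j-x|\big).$$
Here $\varepsilon_j>0$ is so small that the $j$th term and its derivatives of order at most $j$ have norm at most $2^{-j-1}$, and that the mean of $\nabla f$ over $y_j+\varepsilon_jB$ is within $1/j$ of $\nabla f(y_j)$. Then $\chi\in C^\infty$, $|\nabla\chi|\le\frac12$, $\chi(x)=0$, and $\nabla\chi(x)=0$.

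For $t\in B$, the map $\Phi_t(y):=y+\chi(y)t$ is therefore a $C^\infty$ diffeomorphism of $\mathbb R^n$ with $\Phi_t(x)=x$ and $\Phi_t'(x)=I$. Define
$$\tilde f:=|B|^{-1}\int_Bf\circ\Phi_t\,dt.$$
Smooth invariance and the averaging rule give $\tilde f^\partial(x;\cdot)\le f^\partial(x;\cdot)$.

For $y$ near $y_j$ we have $\chi(y)=\varepsilon_j$, so $\tilde f(y)$ is the mean of $f$ over $y+\varepsilon_jB$. Thus $\tilde f$ is $C^1$ near $y_j$, and $\nabla\tilde f(y_j)\to p$. By Theorem 5,
$$p\in\overline{\rm co}\,\partial\tilde f(x)\subset\overline{\rm co}\,\partial f(x).\qquad∎$$

Even without a sum rule, the inclusion can fail only on a small set, provided the operator dominates the Dini derivative. The proof is the classical cone argument for exceptional sets [10, Chapter IX].

**PROPOSITION 7.** *Let $f\in\mathscr L$, and let $T\in\mathscr M$ be WDC with $f^-(x;h)\le\psi^*(h\mid T(x))$ for all $x,h$. Then $\partial^\circ f(x)\subset\overline{\rm co}\,T(x)$ for all $x$ outside a countable union of Lipschitz hypersurfaces.*

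*Proof.* If the inclusion fails at $x$, there are rational $h\neq0$ and $a$ with $\psi^*(h\mid T(x))<a<f^\circ(x;h)$. By WDC and (2), there is a rational $\delta$ such that $x$ belongs to
$$N(h,a,\delta):=\{x: f^\circ(x;h)>a,\ \ f^\circ(\cdot\,;h)\le a\text{ on }x+K(h,\delta)\}.$$
No difference of two points of this set lies in $\pm K(h,\delta)$. Hence each subset of diameter less than $\delta|h|$ lies in a Lipschitz graph over $h^\perp$. ∎

In particular, if $\partial^\diamond f$ is WDC, then $\partial^\circ f=\partial^\diamond f=\{\nabla f\}$ almost everywhere, and Corollary 6 applies to $f$. So a subdifferential as in Theorem 5 can satisfy $\overline{\rm co}\,\partial f=\partial^\diamond f$ on $\mathbb R^n$ only if $\partial^\diamond f=\partial^\circ f$.

## 4. THE CONSTRUCTION OF SMALLER WDC CALCULI

WDC cannot be omitted from Theorem 2, as $\partial^\diamond$ shows. We now show that the averaging rule cannot be omitted either. The idea is to discard, in computing $f^\circ$, certain closed sets that may have positive measure.

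Call a compact set $E$ *laminar at $x$* if there is $\varphi\in C^1(\mathbb R^n)$ such that

(i) $\varphi(E)$ is nowhere dense in $\mathbb R$, and

(ii) the *normal* $\nu:=\nabla\varphi(x)$ is nonzero, and $\langle\nu,y-x\rangle=o(|y-x|)$ as $y\to x$ in $E$.

Let $\mathscr V(x)$ consist of the sets $U\setminus(E_1\cup\dots\cup E_m)$, where $U$ is an open neighborhood of $x$, $m\ge0$, and each $E_i$ is laminar at $x$. By (ii),
$$\text{if }\langle\nu,h\rangle\ne0,\text{ then }E\text{ misses }x+K(h,\delta)\text{ for small }\delta.\tag9$$
Thus $\mathscr V(x)$ is a filter base of nonempty open sets. Define
$$f^\star(x;h):=\inf_{V\in\mathscr V(x)}\ \sup_{y\in V}f^\circ(y;h).\tag{10}$$
This function is finite and sublinear in $h$. It is therefore the support function of a nonempty compact convex set $\partial^\star f(x)$.

**LEMMA 8.** *The value of (10) is unchanged if one admits only laminar sets whose normals satisfy $\langle\nu,h\rangle\ne0$.*

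*Proof.* Let $E$ be laminar at $x$ with $\langle\nu,h\rangle=0$. Let $V$ be open, let $f^\circ(\cdot\,;h)\le a$ on $V\setminus E$, and let $\varepsilon>0$. We show that $f^\circ(\cdot\,;h)\le a+2\varepsilon$ on $V\cap U$ for some neighborhood $U$ of $x$. The sets with $\langle\nu,h\rangle=0$ can then be eliminated one at a time.

We may assume that $x=0$, $\varphi(0)=0$, and $|\nu|=1$. The map $\Psi(y):=y+(\varphi(y)-\langle\nu,y\rangle)\nu$ satisfies $\Psi'(0)=I$ and $\langle\nu,\Psi(y)\rangle=\varphi(y)$. On a small open neighborhood $U$ of $0$ it is a $C^1$ diffeomorphism, and $g:=f\circ\Psi^{-1}$ satisfies $|g^\circ(\Psi(y);h)-f^\circ(y;h)|\le\varepsilon$ for $y\in U$.

Consider a segment parallel to $h$ in the open set $\Psi(V\cap U)$. The function $\langle\nu,\cdot\rangle$ is constant on it. By (i), arbitrarily small translations along $\nu$ move this constant out of $\varphi(E)$. The translated segments lie in $\Psi((V\cap U)\setminus E)$, where $g^\circ(\cdot\,;h)\le a+\varepsilon$. By (2), the same bound holds throughout $\Psi(V\cap U)$, which proves the claim. ∎

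**THEOREM 9.** *The subdifferential $\partial^\star$ is a convex-valued WDC calculus with $\partial^\diamond\subset\partial^\star\subset\partial^\circ$. It satisfies $\partial^\star(\lambda f)=\lambda\,\partial^\star f$ for all real $\lambda$. For every $C^1$ map $\Phi:\mathbb R^m\to\mathbb R^n$,*
$$\partial^\star(f\circ\Phi)(z)\subset\Phi'(z)^T\partial^\star f(\Phi(z)).\tag{11}$$
*In particular, $\partial^\star$ is smoothly invariant. If $n\ge2$, then $\partial^\star$ differs from both $\partial^\diamond$ and $\partial^\circ$.*

*Proof.* The sum rule, the homogeneity, and the normalization pass from $f^\circ$ to upper limits along a filter base. Also $f^\star\le f^\circ$, because $f^\circ$ is upper semicontinuous.

Let $h\ne0$ and $f^\star(x;h)<a$. By Lemma 8,
$$f^\circ(\cdot\,;h)\le a\ \text{ on }U\setminus(E_1\cup\dots\cup E_l),\qquad\langle\nu_i,h\rangle\ne0\ \text{ for all }i,\tag{12}$$
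for suitable $U$ and $E_i$. By (9), $f^\ominus(x;h)\le a$. Hence (3) holds and $\partial^\star$ is WDC.

Next fix $k$. If $s\in[0,1]$ and $x+t(k+sh)\in E_i$, then $\langle\nu_i,k+sh\rangle=o(1)$ as $t\downarrow0$, uniformly in $s$. The set of such $s$ therefore has measure tending to zero. Consequently,
$$\frac{f(x+tk+th)-f(x+tk)}t\le\int_0^1f^\circ(x+t(k+sh);h)\,ds\le a+o(1).$$
This proves $f^\diamond\le f^\star$.

For (11), let $x=\Phi(z)$, $h=\Phi'(z)w$, and $f^\star(x;h)<a$. Then (12) holds, with $l=0$ if $h=0$. Let $\varphi_i$ be the function associated with $E_i$. The gradient of $\varphi_i\circ\Phi$ at $z$ is $\Phi'(z)^T\nu_i$, which is nonzero since its product with $w$ is $\langle\nu_i,h\rangle$. For $z'\in\Phi^{-1}(E_i)$,
$$\langle\Phi'(z)^T\nu_i,z'-z\rangle=\langle\nu_i,\Phi(z')-x\rangle+o(|z'-z|)=o(|z'-z|).$$
Thus the intersection of $\Phi^{-1}(E_i)$ with the closed unit ball about $z$ is laminar at $z$. As $z'\to z$ outside these sets,
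$$(f\circ\Phi)^\circ(z';w)\le f^\circ(\Phi(z');\Phi'(z')w)\le a+o(1).$$
This proves (11). Applying it to a diffeomorphism and its inverse gives the invariance.

Finally, $\partial^\star\ne\partial^\diamond$ because $\partial^\diamond$ is not WDC [3, Example 6], and $\partial^\star\ne\partial^\circ$ by the next example. ∎

**EXAMPLE 10.** Let $A_0\subset[\frac12,1]$ be a Cantor set of measure $\frac14$, and put $A:=\{0\}\cup\bigcup_{j\ge0}2^{-j}A_0$. Let $\theta(s)$ be the measure of $A\cap(-\infty,s]$. Then $\theta(s)\ge s/4$ on $[0,1]$. Let $n\ge2$, let $Z\subset\mathbb R^{n-1}$ be nonempty, closed, and nowhere dense, and define
$$f(z,s):=\min\{\theta(s),\ {\rm dist}(z,Z)^2\}.$$

Fix $x=(z_0,0)$ with $z_0\in Z$. The set
$$E:=\{(z,s):s\in A,\ s\le4|z-z_0|^2,\ |z-z_0|\le1\}$$
is laminar at $x$, with $\varphi(z,s)=s$. At a point $(z,s)\notin E$ near $x$, either $\theta$ is locally constant or $\theta(s)>{\rm dist}(z,Z)^2$. In both cases $\partial^\circ f(z,s)\subset2|z-z_0|B$. Hence $\partial^\star f(x)=\{0\}$.

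On the other hand, $f=\theta(s)$ near $(z,0)$ whenever $z\notin Z$. So the last coordinate vector $e_n$ lies in $\partial^\circ f(z,0)$, and by closedness it lies in $\partial^\circ f(x)$.

Thus $\partial^\star f\ne\partial^\circ f$ on $Z\times\{0\}$. Since $Z$ may have positive measure, the dimension $n-1$ in Proposition 7 cannot be lowered, even for a smoothly invariant calculus.

Our second construction shows that the invariance cannot be omitted from Theorem 2. It also shows that the conclusion of Corollary 6 fails for a suitable truncation of *any* function whose Clarke subdifferential is not minimal.

**PROPOSITION 11.** *Let $n\ge2$, and let $g:\mathbb R^{n-1}\to\mathbb R$ be locally Lipschitz with $\partial^\circ g$ not a minimal cusco. Then there is a convex-valued WDC calculus $\partial$ on $\mathbb R^n$ that obeys the averaging rule and satisfies $\partial^\diamond\subset\partial\subset\partial^\circ$, and there are semialgebraic $\alpha\le\beta$ in $\mathscr L$, such that $\partial f\ne\partial^\circ f$ for*
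$$f(z,s):=\max\{\alpha(z,s),\min\{g(z),\beta(z,s)\}\}.$$

*Proof.* Let $T\subset\partial^\circ g$ be a strictly smaller cusco. After a translation, there are $v$ and $a$ with $\psi^*(v\mid T(0))<a<g^\circ(0;v)$. The first inequality persists on an open neighborhood $U$ of $0$. By (1), the points at which $g$ is differentiable with $\langle\nabla g,v\rangle<a$ are dense in $U$. Let $D$ consist of these points and the complement of $U$. Put
$$H:=\{(z,s):|z|\le s^2\},\qquad S:=\{0\}\cup(\mathbb R^n\setminus H)\cup(D\times\mathbb R),$$
and define a convex-valued $\partial$ by
$$F^\partial(x;h):=\inf_{\delta>0}\ \sup\{F^\diamond(x+y;h):y\in S,\ |y|<\delta\},\qquad F\in\mathscr L.$$
This is a calculus between $\partial^\diamond$ and $\partial^\circ$. The averaging rule follows from (4) and Fatou's lemma, applied along a sequence that realizes the upper limit.

If $h$ is not parallel to $e_n$, then $K(h,\delta)\subset S$ for small $\delta$. If $h$ is parallel to $e_n$, then $S$ contains a dense family of lines parallel to $h$. In either case (2) gives $F^\ominus(x;h)\le F^\partial(x;h)$. So $\partial$ is WDC by (3).

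Let $\ell(z)$ be affine with $\ell(0)=g(0)$ and $\langle\nabla\ell,v\rangle=a$. Put $\rho(z,s):=(s^4-|z|^2)_+$, $\alpha:=\ell-\rho$, $\beta:=\ell+\rho$, and $h:=(v,0)$. At the origin and off $H$, the function $f$ is differentiable with the same gradient as $\ell$, so $f^\diamond(\cdot\,;h)=a$ there.

An increment of a maximum or minimum of functions is at most the largest of their increments. Hence, as $(z,s)\to0$ with $z\in D$,
$$f^\diamond((z,s);h)\le\max\{\alpha^\diamond((z,s);h),\ g^\diamond(z;v),\ \beta^\diamond((z,s);h)\}\le a+o(1).$$
Thus $f^\partial(0;h)\le a$. But $f=g(z)$ near $(0,s)$ for every $s\ne0$, so $f^\circ(0;h)\ge g^\circ(0;v)>a$. ∎

Such functions $g$ exist. For instance, take $g(z)=\theta(z_1)$, whose Clarke subdifferential strictly contains the cusco $T\equiv\{0\}$.

It remains to consider the dimension.

**EXAMPLE 12.** For $n=1$ put $f^\partial:=\max\{f^\diamond,f^\ominus\}$. On the line, a positively homogeneous majorant of a sublinear function is sublinear, so this defines a convex-valued subdifferential. It is a smoothly invariant calculus, it is WDC by (3), and it obeys the averaging rule by (4) and Fatou's lemma. Let $f(x)=x^2\sin(1/x)$ for $x>0$ and $f(x)=0$ otherwise. Then $\partial f(0)=[0,1]$, whereas $\partial^\circ f(0)=[-1,1]$.

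*Remark.* On the way to $\partial^\oplus$, Burke and Qi define a subdifferential $\partial^\oslash f(x)$ with support function
$$f^\oslash(x;h):=\sup_k\{f^\ominus(x;h+k)-f^\ominus(x;k)\}.$$
They leave open whether it is locally bounded and whether it is contained in $\partial^\circ f(x)$. Both answers are negative. Take
$$f(x_1,x_2):=\max\{0,\ x_1^2\sin(1/x_1)-|x_2|\},\qquad f(0,x_2):=0.$$
This function vanishes for $|x_2|\ge x_1^2$. We have $f^\ominus(0;k)=|k_1|$ if $k_2=0$, and $f^\ominus(0;k)=0$ otherwise. Hence $f^\oslash(0;h)=|h_1|$ if $h_2=0$. If $h_2\ne0$, taking $k=te_1-h$ with $t\to\infty$ gives $f^\oslash(0;h)=+\infty$. Therefore $\partial^\oslash f(0)=[-1,1]\times\mathbb R$.
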